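\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,enumerate,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\bL}{\mathbf{L}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Symmetry restoration and selection of trajectories\\ in moment relaxations of regular optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study which optimal measures the moment-SOS hierarchy approaches when an optimal control problem has several solutions, as happens when a symmetry is broken. We consider polynomial control-affine problems with quadratic control cost, fixed time, free endpoint and inactive ball constraints, which are either fully actuated or nondegenerate and accessible. We prove that the relaxation of order $k$ gains an amount of order exactly $k^{-2}$ by mixing optimal trajectories, and only $o(k^{-2})$ near a single one. Hence its solutions never converge to a single trajectory, and recovery by optimizing over its solution set fails. A vanishing cost tolerance much larger than $k^{-2}$ makes recovery succeed. For fully actuated problems and the standard localizing matrices, in the limit of a large control bound, we find the exact law. The hierarchy selects mixtures maximizing the variance of the initial control, and its error is $\kappa r^2/(2k^2)$ to leading order, where $r$ is the radius of the smallest ball containing the optimal initial controls and $\kappa$ is a universal constant. We apply the results to an integrator and to a qubit.
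\end{abstract}

\section{Introduction}

Measure relaxations \cite{Vinter} and the moment-SOS (sum of squares) hierarchy \cite{LHPT} give converging lower bounds $\rho_k$ on the value $\rho$ of a polynomial optimal control problem. If the optimal trajectory is unique, the solutions of the semidefinite programs (SDPs) converge to its moments. Otherwise the general theory only says that subsequences converge to some mixture of optimal trajectories \cite{Tacchi}. This case cannot be ignored in the presence of symmetry, since a trajectory which is not invariant comes with its whole orbit.

Augier, Henrion, Korda and Magron \cite{AHKM} developed symmetry reduction for this hierarchy and raised the problem of extracting one trajectory from the mixture. Their method first computes $\rho_k$, then minimizes a generic linear functional over the pseudo-moments of cost at most $\rho_k$. This is natural by analogy with static polynomial optimization. There, nondegenerate problems have exact relaxations \cite{Nie}, whose solution sets contain every minimizer; see \cite{HL} for extraction.

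We show that regular optimal control problems behave in the opposite way. The solution set of the relaxation stays away from every individual trajectory, even as $k\to\infty$. The mechanism is as follows. Polynomials of degree $2k$ resolve the initial time only up to a duration $\tau$ of order $k^{-2}$. The relaxation can use this duration as a head start to separate its trajectories from one another. This lowers the cost by at most $\tau/2$ times the variance of the initial control, so that mixtures profit from it and single trajectories do not.

Convergence rates for discounted optimal control were obtained in \cite{KHJ,STL}. They are upper bounds on the error, and do not distinguish between optimal measures. A sharp rate $k^{-2}$ due to an endpoint effect appears in univariate static optimization \cite{HS}, and symmetry is known to weaken SOS relaxations of some combinatorial problems \cite{VVW}. Selection among minimizing objects has been studied for vanishing viscosity \cite{AIPS}. We know of no earlier selection principle for the hierarchy of \cite{LHPT}. Our proofs borrow the idea of approximating decompositions into smooth squares from \cite{BCRB,BR}, and use the decomposition of Fefferman and Phong \cite{FP}.

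\subsection{Contributions}

We treat control-affine problems with quadratic control cost, fixed time, free endpoint and inactive ball constraints. Fully actuated problems need no further hypothesis. Underactuated problems must be nondegenerate, with optimal trajectories distinguished by their initial controls, and accessible (Assumptions \ref{A1}--\ref{A3}). Any compact symmetry group is allowed, and none is required.
\begin{enumerate}
\item We bound the gain of the relaxation near an optimal measure, at order $k^{-2}$, in terms of the variance of its initial control (Theorem \ref{UPPER}).
\item We prove that $\rho-\rho_k=o(k^{-2})$ if and only if the optimal trajectory is unique. Otherwise the error has order exactly $k^{-2}$, and every limit of solutions is a proper mixture (Theorem \ref{MAIN}). The convergence statement \cite[Proposition 6.5]{AHKM} therefore fails for every problem of our class with several solutions. We give a corrected method (Corollary \ref{RECOV}).
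\item For fully actuated problems and the standard localizing matrices, letting first $k$ and then the control bound tend to infinity, we determine the leading term of the error and the limits of the sets of nearly optimal pseudo-moments (Theorem \ref{SELECT}). This gives the exact tolerance at which single trajectories appear.
\end{enumerate}
Statements of \cite{AHKM} are quoted from its arXiv version of July 2023.

\section{Notations}
\begin{itemize}
\item The letters $c,C$ denote positive constants independent of the order $k$ and of the scale $s$ used below. A quantity is \emph{negligible} if it is $O(k^{-j})$ for every $j$.
\item For a function $\phi(t,x)$, we set $\D\phi=\partial_t\phi+\nabla_x\phi\cdot f(x,u)$.
\item We fix a smooth nonincreasing function $\theta$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, such that $\theta$, $1-\theta$ and $-\theta'$ have smooth square roots. For instance, take $-\theta'$ proportional to $\exp(-1/((t-1)(2-t)))$ on $(1,2)$. We set $\theta_s(t)=\theta(t/s)$ and $\omega_s=-\theta_s'$. The function $\theta_{2s}-\theta_s=\theta_{2s}(1-\theta_s)$ also has a smooth square root.
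\item $F^+$ is the Moore--Penrose inverse of a matrix $F$.
\end{itemize}

\section{Definitions and basic facts}

Let $X=\{x\in\R^n:|x|\le R\}$ and $U=\{u\in\R^m:|u|\le M\}$. Given polynomial data $f_0,F,\ell,H$, set
\[
f(x,u)=f_0(x)+F(x)u,\qquad h(t,x,u)=\ell(t,x)+\tfrac12|u|^2,
\]
and consider
\begin{equation}\tag{OCP}\label{OCP}
\begin{aligned}
\rho:=\min\quad&\int_0^1h(t,x(t),u(t))\,dt+H(x(1))\\
\text{s.t.}\quad&\dot x=f(x,u),\quad x(0)=0,\quad x(t)\in X,\quad u(t)\in U.
\end{aligned}
\end{equation}
Denote by $\T$ the set of optimal pairs $\gamma=(x_\gamma,u_\gamma)$.

\subsection{Optimal trajectories}

\begin{assumption}\label{A1}
Problem \eqref{OCP} is feasible. Every $\gamma\in\T$ satisfies $\|x_\gamma\|_\infty<R$ and $\|u_\gamma\|_\infty<M$, and $F$ has rank $m$ along $x_\gamma$.
\end{assumption}

By convexity in $u$, the set of optimal endpoints is nonempty and compact. The maximum principle gives a costate $p_\gamma$ with
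\[
-\dot p=\nabla_x(h+p\cdot f),\qquad p(1)=\nabla H(x(1)),\qquad u=-F(x)^\top p .
\]
Thus $\gamma$ is analytic in $t$, is determined by $x_\gamma(1)$, and depends smoothly on it. In particular $\T$ is compact. Two optimal trajectories which meet at a time $t\in(0,1]$ coincide. Indeed, their concatenation is optimal and has the endpoint of the second one, so they agree on $[0,t]$.

\begin{assumption}\label{A2}
One of the following holds:
\begin{enumerate}[(a)]
\item $m=n$ (full actuation);
\item the optimal controls form a compact smooth submanifold of $L^2$, for instance a finite set; at each of them, the kernel of the Hessian of the cost with respect to the control is the tangent space; and $\gamma\mapsto u_\gamma(0)$ is an embedding.
\end{enumerate}
\end{assumption}

In both cases $u_\gamma(0)$ determines $\gamma$. In case (a), this is because it determines $p_\gamma(0)$.

\begin{assumption}\label{A3}
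The admissible trajectories lie in a set $\mathcal S$, which is either $\R^n$ or a Euclidean sphere, and the union of their graphs has nonempty interior in $[0,1]\times\mathcal S$.
\end{assumption}

This accessibility condition follows from Assumption \ref{A1} when $m=n$.

\subsection{Relaxation scheme}

A pair $\bL=(L,L_T)$ of linear functionals on $\R[t,x,u]_{2k}$ and $\R[x]_{2k}$ is \emph{feasible at order $k$} if
\begin{equation}\label{LIOU}
L_T(\phi(1,\cdot))-\phi(0,0)=L(\D\phi)\qquad\text{for }\deg\phi\le2k+1-\deg f,
\end{equation}
and if, whenever the degrees are at most $2k$,
\begin{align*}
L(gq^2)&\ge0\quad\text{for }g\in\{1,\ t(1-t),\ R^2-|x|^2,\ M^2-|u|^2\},\\
L_T(gq^2)&\ge0\quad\text{for }g\in\{1,\ R^2-|x|^2\}.
\end{align*}
In the \emph{standard} version, the polynomial $q$ is arbitrary. In the weaker \emph{marginal} version, which is the one displayed in \cite{AHKM}, $q$ depends only on the variables of $g$ when $g\neq1$. We treat both. The relaxation is
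\begin{equation}\tag{$Q_k$}\label{Qk}
\rho_k:=\min\{J(\bL):\bL\text{ feasible at order }k\},\qquad J(\bL):=L(h)+L_T(H).
\end{equation}
If the data are invariant under a compact group acting orthogonally on $x$ and $u$, Haar averaging shows that the symmetry-reduced relaxation has the same value.

To a probability measure $\pi$ on $\T$ we associate the pair $\bL^\pi$ given by
\[
L^\pi(P)=\int_\T\int_0^1P(t,x_\gamma(t),u_\gamma(t))\,dt\,d\pi(\gamma),\qquad L^\pi_T(\tilde P)=\int_\T\tilde P(x_\gamma(1))\,d\pi(\gamma).
\]
Dirac masses correspond to occupation measures of single trajectories. We write $\bL_k\to\pi$ if every pseudo-moment of $\bL_k$ converges to that of $\bL^\pi$. Here $k$ may range over a subsequence.

\begin{proposition}\label{BASIC}
Under Assumption \ref{A1}, the following hold in both versions.
\begin{enumerate}[(i)]
\item Pseudo-moments of degree $d\le2k$ are bounded by $C^d$. Moreover $L(b(t))=\int_0^1b$ for $\deg b\le2k-\deg f$.
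\item $\rho_k$ is the supremum of $\phi(0,0)$ over a set of polynomials of degree at most $2k$ satisfying
\begin{equation}\label{SUB}
h+\D\phi\ge0\ \text{ on }[0,1]\times X\times U,\qquad \phi(1,\cdot)\le H\ \text{ on }X.
\end{equation}
This also holds for any other polynomial costs $h,H$.
\item $\rho_k\uparrow\rho$, and every feasible sequence with $J(\bL_k)\to\rho$ has a subsequence converging to some $\pi$.
\end{enumerate}
\end{proposition}
\begin{proof}
These facts are standard. Equation \eqref{LIOU} gives $L_T(1)=1$ and the time marginal. The localizing constraints give $L(t^{2j})\le1$, $L(|x|^{2j})\le R^{2j}$ and $L(|u|^{2j})\le M^{2j}$, and similarly for $L_T$. These even moments bound all the others \cite{LN}. The feasible set is therefore compact, so the SDP has no duality gap \cite{Trn}, which gives (ii). Limits of feasible pairs are measures solving the Liouville equation \cite[Theorem 3.6]{LHPT}, hence superpositions of relaxed trajectories \cite[Corollary 1.4]{Vinter}. As $f$ is affine and $h$ is strictly convex in $u$, the optimal relaxed trajectories are the elements of $\T$. This gives (iii).
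\end{proof}

\subsection{The variance and a universal constant}

Set
\[
\Var(\pi)=\min_{\bar u\in\R^m}\int_\T|u_\gamma(0)-\bar u|^2d\pi(\gamma),\qquad r=\min_{\bar u\in\R^m}\max_{\gamma\in\T}|u_\gamma(0)-\bar u|.
\]
The center of a smallest enclosing ball lies in the convex hull of the contact points. Hence $\max_\pi\Var(\pi)=r^2$. The maximizers are the $\pi$ whose initial controls lie on the boundary of this ball and have its center as their mean.

\begin{definition}\label{KAPPA}
Let $\mathcal A$ be the set of entire functions $a$, real on $\R$, such that $\log|a(z)|\le(4+o(1))\sqrt{|z|}$ as $|z|\to\infty$ and $a'+a^2\le0$ on $[0,\infty)$. Define
\[
\kappa:=\inf_{a\in\mathcal A}\ \sup_{z>0}\ \bigl(z-z^2a(z)\bigr).
\]
\end{definition}

We will see that $1\le\kappa<\infty$. The function $g=z-z^2a$ satisfies
\begin{equation}\label{RIC}
-z^4(a'+a^2)=z^2g'-g^2,
\end{equation}
so it is nondecreasing on $[0,\infty)$ when $a\in\mathcal A$.

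\section{Techniques and properties for pseudo-moments}\label{TECH}

In this section we extend a feasible pair to certain smooth functions, and show that it is nonnegative on them up to an error $o(k^{-2})$. Only the marginal constraints are used. The parameter $s$ ranges over $[k^{-3/2},1]$, and all estimates are uniform in $s$ and $\bL$.

\subsection{Extension to smooth functions}

\begin{lemma}\label{LOC}
Fix a nonconstant polynomial $g$, a box $\Omega$ with nonempty interior, and $0<b<b'$. Suppose that $L(g^{2j})\le b^{2j}$ for $j\deg g\le k$. Then, for $\deg q\le k/2$,
\[
L\bigl(q^2(b'-g)\bigr)\ge-C^{1+\deg q}e^{-ck}\sup_\Omega q^2 .
\]
\end{lemma}
\begin{proof}
Let $w=g/b'$ and $j=\lfloor k/(2\deg g)\rfloor$. The univariate polynomial $1-w+w^{2j}$ is nonnegative on $\R$, hence a sum of squares. Therefore
\[
L(q^2(1-w))\ge-L(q^2w^{2j})\ge-L(q^4)^{1/2}(b/b')^{2j},
\]
and Proposition \ref{BASIC}(i) bounds $L(q^4)$.
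\end{proof}

By Proposition \ref{BASIC}(i), every $g$ satisfies the hypothesis for some $b$. Choose $B_0>R+1$ so large that the conclusion holds with $g=-f_i$ and $b'=B_0-1$ for each component $f_i$ of $f$. Introduce the coordinates and the box
\[
y_0=t,\quad y_i=B_0t+x_i,\qquad \Omega=\{0\le y_i\le S\ (0\le i\le n),\ |u_j|\le S\},\qquad S=2B_0+M.
\]
The initial point is a corner of this box in the variables $y$, so polynomials resolve small scales near it.

\begin{lemma}\label{BOUND}
If $\deg p=o(k)$, then $|L(p)|\le k^{C}\sup_\Omega|p|$. The same holds for $L_T$ on the slice $t=1$ of $\Omega$.
\end{lemma}
\begin{proof}
Let $q$ be univariate of degree $o(k)$, with $|q|\le1$ on the relevant edge of $\Omega$. We have $L(q(t)^2)\le1$. The Markov--Luk\'acs theorem and the ball constraints give $L(q(u_j)^2)\le1$ and $L_T(q(B_0+x_i)^2)\le1$. With $Q(y)=\int_0^yq^2$, Lemma \ref{LOC}, Equation \eqref{LIOU} and the same theorem give
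\[
L(q(y_i)^2)\le L\bigl(q(y_i)^2(B_0+f_i)\bigr)+o(1)=L_T(Q(B_0+x_i))+o(1)\le S+o(1).
\]
When $d$ is a power of two, repeated use of the Cauchy--Schwarz inequality yields $|L(q_1\cdots q_d)|\le\prod L(q_i^d)^{1/d}$. So $L$ and $L_T$ are bounded on tensor Chebyshev polynomials of degree $o(k)$. It remains to expand $p$ in this basis.
\end{proof}

\begin{definition}
A smooth function $w$, depending on $k$, is \emph{resolved} if $\sup_\Omega|w|\le k^C$ and, for some $\epsilon>0$, there are polynomials $\tilde w$ of degree at most $k^{1-\epsilon}$ such that $w-\tilde w$ is negligible in every $C^j(\Omega)$. We then set $L(w)=L(\tilde w)$, and similarly for $L_T$.
\end{definition}

By Lemma \ref{BOUND}, this is well defined up to a negligible error. \emph{Relations involving resolved functions are always understood up to such errors.} Resolved functions form an algebra which is stable under differentiation, by Markov's inequality. Positivity on squares, the Cauchy--Schwarz inequality, Equation \eqref{LIOU} and the formula $L(b(t))=\int_0^1b$ all extend to it.

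We use the following criterion. Put $\lambda=k^{23/24}\sqrt s\ge1$. A function $w$ is resolved if, on $\Omega$,
\begin{equation}\label{CRIT}
|\partial_y^\alpha\partial_u^\beta w|\le C_{\alpha\beta}\,k^C(\lambda/s)^{|\alpha|}\lambda^{|\beta|},\qquad \partial_{y_i}w=0\ \text{ where }y_i\ge Cs\quad(0\le i\le n).
\end{equation}
Indeed, substitute $y_i=S\sin^2\vartheta_i$ and $u_j=S\cos\vartheta_j'$. Where $y_i\le Cs$, the $l$-th derivative of $y_i/s$ in $\vartheta_i$ is $O(s^{-l/2})$. Hence the derivatives of order $l$ of the resulting periodic function are $O(k^{C+23l/24})$. Its Fourier series can thus be truncated at order $k^{47/48}$ with negligible error.

Fixed smooth functions satisfy \eqref{CRIT} with $s=1$. Each function called resolved below is obtained from such functions and from functions satisfying \eqref{CRIT} by products and sums of $O(\log k)$ terms.

\subsection{Finite speed of propagation}

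For $\eta>0$, let $\mathcal N_\eta=\{t\le1+\eta,\ |x|\le R+\eta,\ |u|\le M+\eta\}$.

\begin{lemma}\label{SUPP}
There is $B>\max(R,\max_{X\times U}|f|)$ such that, for each fixed $\eta>0$, a resolved function $w$ satisfies $L(w)=0$ in both of the following cases:
\begin{enumerate}[(i)]
\item $w$ vanishes on $\Omega\cap\mathcal N_\eta$;
\item $w|_\Omega$ is supported in $\{t\le4s,\ |x|\ge Bs\}$.
\end{enumerate}
The analogue of (i) holds for $L_T$.
\end{lemma}
\begin{proof}
Let $(g,b)$ be $(t,1)$, $(|x|^2,R^2)$ or $(|u|^2,M^2)$. Let $\chi$ be a fixed smooth function of $g$ which vanishes for $g\le b''$, where $b<b'<b''$. Lemma \ref{LOC}, applied to an approximant of $\chi/\sqrt{g-b'}$, gives $L(\chi^2)=0$. Then $L(\chi w)=0$ for every resolved $w$ by Cauchy--Schwarz. This proves (i), and the same argument applies to $L_T$.

Take $B_1>\sup_{\mathcal N_1}|f|$ and $B=\max(4B_1+2,8R+8)$. For $s>1/8$, (ii) follows from (i). For $s\le1/8$, set $d=|x|-B_1t$ and $\phi=e^{-t/s}\theta_{4s}(t)(1-\theta_s(d))$. This function vanishes at $(0,0)$ and at $t=1$, so $L(\D\phi)=0$. Now
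\[
-\D\phi=\frac\phi s+e^{-t/s}\omega_{4s}(t)(1-\theta_s(d))+e^{-t/s}\theta_{4s}(t)\,\omega_s(d)\Bigl(B_1-\frac{x\cdot f}{|x|}\Bigr).
\]
By (i), we may multiply each term by the square of a fixed cutoff supported in $\mathcal N_1$ and equal to $1$ on $\mathcal N_{1/2}$. Each term then becomes the square of a resolved function. Hence $L(\phi)=0$. In case (ii), we have $w=(we^{t/2s}\theta_{4s})\sqrt\phi$, and Cauchy--Schwarz concludes.
\end{proof}

\subsection{Positivity beyond second order}

We use the Fefferman--Phong theorem \cite{FP}, in the form of \cite[Lemma 4]{Guan}: a nonnegative function on $\R^d$ with finite $C^4$ norm is a sum of at most $N(d)$ squares of $C^{1,1}$ functions, whose norms are bounded in terms of $d$ and that $C^4$ norm.

Call a family $w_s$ of resolved functions on $\R^{1+n+m}$ \emph{tame} if $w_s=0$ for $t\ge4s$, and the functions $w_s(st,sx,u)$ are bounded in every $C^j$ on every compact set, uniformly in $s$.

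\begin{lemma}\label{POS}
If $w_s$ is tame, then $|L(w_s)|\le Cs$. If moreover $w_s\ge0$ on $\mathcal N_\eta\cap\{|x|\le2Bs\}$ for a fixed $\eta>0$, then
\[
L(w_s)\ge-Ck^{-23/8}s^{-1/2}.
\]
Similarly, $L_T(w)\ge-Ck^{-23/8}$ for a fixed smooth $w$ which is nonnegative near $X$.
\end{lemma}
\begin{proof}
We regard all functions as functions of $\zeta=(t/s,x/s,u)$. Suppose first that $E$ is supported in a fixed compact set and $|\partial^\alpha E|\le C_\alpha\lambda^{|\alpha|}$. Let $\chi(t/s)$ be a cutoff equal to $1$ on that set. For $C'>2C_0$, the functions $\chi\sqrt{C'\pm E}$ satisfy \eqref{CRIT}. Positivity on their squares gives
\begin{equation}\label{SUP}
|L(E)|\le C'L(\chi^2)\le Cs.
\end{equation}
By Lemma \ref{SUPP}, multiplication by nonnegative cutoffs turns $w_s$ into a function $A$ with $L(A)=L(w_s)$, which has fixed compact support and is bounded in every $C^j$. So \eqref{SUP} gives the first claim.

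For the second claim, the cutoffs can be chosen so that $A\ge0$ everywhere. Write $A=\sum g_i^2$ with $g_i$ bounded in $C^{1,1}$. Each $g_i$ vanishes where $A$ does. Let $K\in C_c^\infty$ have integral $1$ and vanishing moments of orders $1$ and $2$, and let $K_\lambda$ be its rescaling to width $1/\lambda$ with the same integral. Then $A-A*K_\lambda=O(\lambda^{-3})$ in every $C^j$. For $g=g_i$, we have
\[
\bigl(g^2*K_\lambda-(g*K_\lambda)^2\bigr)(\zeta)=\frac12\iint K_\lambda(\zeta-a)K_\lambda(\zeta-b)\,(g(a)-g(b))^2\,da\,db .
\]
For $a,b$ within $O(1/\lambda)$ of a point $\zeta_0$,
\[
(g(a)-g(b))^2=(\nabla g(\zeta_0)\cdot(a-b))^2+O(\lambda^{-3}).
\]
The first term integrates to zero for every $\zeta$. Differentiating the kernels, we find that the derivatives of order $\alpha$ of the double integral at $\zeta_0$ are $O(\lambda^{|\alpha|-3})$. Thus
\[
A=\sum_i(g_i*K_\lambda)^2+\lambda^{-3}E,
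\]
with $E$ as in \eqref{SUP} and each $g_i*K_\lambda$ resolved. Hence $L(A)\ge-Cs\lambda^{-3}$, as claimed. For $L_T$, use the same proof in the variable $x$ with $s=1$.
\end{proof}

\section{What the relaxation gains by mixing trajectories}

\begin{thm}\label{UPPER}
Suppose that Assumptions \ref{A1} and \ref{A2} hold. Let $\bL_k$ be feasible at order $k$, with $\bL_k\to\pi$. In the standard version,
\[
\limsup_k\ k^2\bigl(\rho-J(\bL_k)\bigr)\le\frac\kappa2\Var(\pi).
\]
In the marginal version, for every $\epsilon>0$ there is a constant $A_\epsilon$, independent of the sequence, such that the left-hand side is at most $A_\epsilon\Var(\pi)+\epsilon$.
\end{thm}

\subsection{A subsolution and two time profiles}

We need two constructions, which are proved in the Appendix. The first is a subsolution with value $\rho$ whose only singularity is conical and located at the initial point.

\begin{proposition}\label{CALIB}
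Under Assumptions \ref{A1} and \ref{A2}, there are $\eta>0$ and $\psi\in C_c^\infty(\R^{1+n})$ such that $\Phi(t,x)=\rho+t\psi(t,x/t)$ satisfies:
\begin{enumerate}[(i)]
\item $h+\D\Phi\ge0$ on $\mathcal N_\eta\cap\{t>0,\ |x|\le2Bt\}$;
\item $\Phi(1,x)\le H(x)$ for $|x|\le R+\eta$;
\item $\psi(0,f(0,u))=-h(0,0,u)$ for all $u\in\R^m$ with $|f(0,u)|\le2B$.
\end{enumerate}
\end{proposition}

The second gives polynomial substitutes for the solution $1/t$ of the Riccati equation $a'+a^2=0$.

\begin{lemma}\label{PROF}
We have $1\le\kappa<\infty$, and the following hold.
\begin{enumerate}[(i)]
\item For every $\kappa'>\kappa$ there is $\sigma<1$ such that, for large $k$, some polynomial $a$ of degree at most $2\sigma k$ satisfies $a'+a^2\le0$ and $t-t^2a\le\kappa'k^{-2}$ on $[0,1]$.
\item For all $c,\epsilon>0$ there is $A$ such that, for large $k$, there are $\tau\in(0,Ak^{-2}]$, a polynomial $a$ and a sum of four squares $q$, both of degree at most $ck$, with
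\[
\begin{pmatrix}1+q&-a\\-a&-a'\end{pmatrix}\succeq0\ \text{ on }\R,\qquad\int_0^1q\le\frac\epsilon{k^2},\qquad a-\frac1{t+\tau}=O(k^{-6})\ \text{ on }[k^{-3/2},1].
\]
\end{enumerate}
All these polynomials are bounded by $k^C$ on $[0,1]$.
\end{lemma}

\subsection{The excess energy}

Let $\bar u=\int u_\gamma(0)\,d\pi$ and $F_0=F(0)$. Define the linear functions
\[
\xi=F_0^+\bigl(x-tf(0,\bar u)\bigr),\qquad \nu=(I-F_0F_0^+)\bigl(x-tf_0(0)\bigr),
\]
and write $\dot\xi=\D\xi$ and $\dot\nu=\D\nu$. At $x=0$, we have $\dot\xi=u-\bar u$ and $\dot\nu=0$. For $s\in[k^{-3/2},1/4]$ a power of two, set
\[
\E(s)=L\bigl(\theta_s|\dot\xi|^2\bigr)-L\Bigl(\omega_s\frac{|\xi|^2}t\Bigr),\qquad \V(s)=L\Bigl(\omega_s\frac{|\xi|^2}{t^2}\Bigr).
\]
Lemma \ref{POS} gives $0\le\V(s)\le C$. For true trajectories, $\E(s)\ge0$ by Jensen's inequality. The next lemma measures how far pseudo-moments can violate this.

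\begin{lemma}\label{INNER}
In the standard version, for every $\kappa'>\kappa$ and large $k$,
\[
\E(s)\ge-\kappa'k^{-2}\V(s).
\]
In the marginal version, for every $\epsilon>0$ there is $A_\epsilon$ such that $\E(s)\ge-k^{-2}(A_\epsilon\V(s)+\epsilon)$ for large $k$.
\end{lemma}
\begin{proof}
In the standard version, take $a$ from Lemma \ref{PROF}(i) and $\tau=\kappa'k^{-2}$. Let $\tilde\theta$ and $\tilde b$ be univariate approximants of $\theta_s$ and $\omega_s(1/t-\tau/t^2)$. On $[0,1]$, up to a negligible error,
\[
\begin{pmatrix}\tilde\theta&-\tilde\theta a\\-\tilde\theta a&-(\tilde\theta a)'-\tilde b\end{pmatrix}
=\theta_s\begin{pmatrix}1&-a\\-a&-a'\end{pmatrix}+\begin{pmatrix}0&0\\0&\omega_s(a-\frac1t+\frac\tau{t^2})\end{pmatrix}\succeq0 .
\]
A matrix polynomial of degree at most $2d$ which is positive semidefinite on $[0,1]$ has the form $S_0+t(1-t)S_1$, where $S_0,S_1$ are matrix sums of squares of degrees at most $2d$ and $2d-2$ \cite{DS}. Apply this to the left-hand side, after adding a negligible multiple of the identity. The degree is at most $2\sigma k+o(k)$. Evaluating the quadratic form at $(\dot\xi_i,\xi_i)$ and summing over $i$, we get
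\[
L(\tilde\theta|\dot\xi|^2)-L\bigl(\D(\tilde\theta a|\xi|^2)\bigr)-L(\tilde b|\xi|^2)\ge0.
\]
The middle term is negligible by \eqref{LIOU}, which proves the claim.

In the marginal version, take $\tau,a,q$ from Lemma \ref{PROF}(ii), and let $\tilde\theta$ be the square of an approximant of $\sqrt{\theta_s}$. A matrix polynomial which is positive semidefinite on $\R$ is a matrix sum of squares \cite{CLR}. Multiplying the matrix of the lemma by $\tilde\theta$ and using \eqref{LIOU} as above, we get
\[
L\bigl(\tilde\theta(1+q)|\dot\xi|^2\bigr)\ge L\bigl(-\tilde\theta'a|\xi|^2\bigr).
\]
Apply Lemma \ref{LOC} with $g=|\dot\xi|^2$ to the four squares in $\tilde\theta q$. If $c$ is small enough, in terms of the data only, the errors are negligible and
\[
L(\tilde\theta q|\dot\xi|^2)\le C\int_0^1\tilde\theta q\le C\epsilon k^{-2}.
\]
Next, $|L(b|\xi|^2)|\le C\|b\|_{L^2(0,1)}$ for polynomials $b(t)$ of degree at most $k/2$, by Cauchy--Schwarz. So $-\tilde\theta'a$ can be replaced by $\omega_s/(t+\tau)$ with error $O(k^{-4})$. Finally,
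\[
\frac1{t+\tau}=\frac1t-\frac\tau{t^2}+\frac{\tau^2}{t^2(t+\tau)},
\]
and the last term contributes a sum of resolved squares. The claim follows after renaming $\epsilon$.
\end{proof}

\begin{lemma}\label{OUTER}
We have $J(\bL)-\rho\ge\frac12\E(s)-Cs^2-Ck^{-17/8}$.
\end{lemma}
\begin{proof}
Equation \eqref{LIOU}, applied to $(1-\theta_s)(\Phi-\rho)$, gives
\[
J(\bL)-\rho=L\bigl(\theta_sh+\omega_st\psi\bigr)+L\bigl((1-\theta_s)(h+\D\Phi)\bigr)+L_T\bigl(H-\Phi(1,\cdot)\bigr).
\]
With $v=x/t$, the function $h+\D\Phi=h+\psi+t\partial_t\psi+\nabla_v\psi\cdot(f-v)$ is smooth in $(t,v,u)$. Split $1-\theta_s$ into $1-\theta_2$, whose contribution is negligible, and the terms $\theta_{2s'}-\theta_{s'}$ for $s'=s,2s,\dots,1$. By Proposition \ref{CALIB} and Lemma \ref{POS}, the last two terms of the identity sum to at least $-Ck^{-23/8}s^{-1/2}\ge-Ck^{-17/8}$.

It remains to show that the first term is $\frac12\E(s)+O(s^2)$. Let $\ell_0=\ell(0,0)$. The polynomial $h-\ell_0-\frac12|\dot\xi+\bar u|^2$ vanishes at $(t,x)=(0,0)$. Its product with $\theta_s/s$ is thus tame, and it contributes $O(s^2)$. By Proposition \ref{CALIB}(iii) and Hadamard's lemma, there are $Z_1,Z_2\in C_c^\infty$ such that, for $|v|\le B$ and $0<t\le1$,
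\[
t\psi=-t\ell_0-\frac{|\xi+t\bar u|^2}{2t}+\nu\cdot Z_1(v)+t^2Z_2(t,v).
\]
Lemma \ref{SUPP} allows us to substitute this identity. The term with $Z_2$ contributes $O(s^2)$.

For the term with $Z_1$, apply \eqref{LIOU} to $\theta_s|\nu|^2/(t+s)$:
\[
L\Bigl(\frac{\omega_s|\nu|^2}{t+s}\Bigr)=L(\theta_s|\dot\nu|^2)-L\Bigl(\theta_s\Bigl|\dot\nu-\frac\nu{t+s}\Bigr|^2\Bigr)\le Cs^3,
\]
because $\theta_s|\dot\nu|^2/s^2$ is tame. Since $L(\omega_s(t+s)|Z_1|^2)\le Cs$, Cauchy--Schwarz gives $L(\omega_s\nu\cdot Z_1)=O(s^2)$.

The remaining terms equal
\[
\tfrac12\E(s)+L\Bigl(\D\bigl(\theta_s\,(t\ell_0+\bar u\cdot\xi+\tfrac12t|\bar u|^2)\bigr)\Bigr),
\]
and the second summand vanishes by \eqref{LIOU}.
\end{proof}

\subsection{Proof of Theorem \ref{UPPER}}

We may assume that $J(\bL_k)\le\rho$. The two lemmas then give
\begin{equation}\label{TWO}
-Ck^{-2}\le\E(s)\le C(k^{-2}+s^2).
\end{equation}
For $s\le1/8$, let $b=\theta_{2s}-\theta_s$. Equation \eqref{LIOU}, applied to $b|\xi|^2/t$ and to $b|\xi|^2/t^2$, gives
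\[
\E(2s)-\E(s)=L\Bigl(b\,\Bigl|\dot\xi-\frac\xi t\Bigr|^2\Bigr),\qquad
\V(2s)-\V(s)=2L\Bigl(b\,\frac\xi{t^2}\cdot\Bigl(\dot\xi-\frac\xi t\Bigr)\Bigr).
\]
By Lemma \ref{POS}, $L(b|\xi|^2/t^4)\le C/s$. Hence Cauchy--Schwarz and \eqref{TWO} yield
\[
|\V(2s)-\V(s)|\le C\bigl(k^{-1}s^{-1/2}+s^{1/2}\bigr).
\]
Let $s_0$ be the power of two in $[k^{-3/2},2k^{-3/2})$, and let $s_1\le1/4$ be a fixed power of two. Summing over the intermediate scales, we get
\[
|\V(s_0)-\V(s_1)|\le C\bigl(k^{-1/4}+s_1^{1/2}\bigr).
\]
Approximate $\omega_{s_1}/t^2$ in $L^2(0,1)$ by fixed polynomials, and use $|L(b|\xi|^2)|\le C\|b\|_{L^2}$. This shows that, as $k\to\infty$,
\[
\V(s_1)\longrightarrow\int_\T\int_0^1\omega_{s_1}(t)\frac{|\xi(t,x_\gamma(t))|^2}{t^2}\,dt\,d\pi=\Var(\pi)+O(s_1).
\]
Letting $s_1\to0$, we conclude that $\V(s_0)\to\Var(\pi)$. Lemma \ref{OUTER} gives $J(\bL_k)-\rho\ge\frac12\E(s_0)-o(k^{-2})$, and Lemma \ref{INNER} finishes the proof.\qed

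\section{Recovery of a single trajectory: obstruction and remedy}

\begin{thm}\label{MAIN}
Suppose that Assumptions \ref{A1}--\ref{A3} hold, and consider either version of \eqref{Qk}.
\begin{enumerate}[(i)]
\item If the optimal pair is unique, then $\rho-\rho_k=o(k^{-2})$.
\item Otherwise there are $c_0,c_1,C>0$ such that $c_0\le k^2(\rho-\rho_k)\le C$ for large $k$. Moreover, every limit $\pi$ of feasible pairs with $J(\bL_k)\le\rho_k+\frac12c_0k^{-2}$ satisfies $\Var(\pi)\ge c_1$.
\end{enumerate}
\end{thm}
\begin{proof}
Theorem \ref{UPPER} and Proposition \ref{BASIC}(iii) give (i) and the upper bound in (ii).

For the lower bound, let $\phi$ have degree at most $2k$ and satisfy \eqref{SUB}. Set $\Delta=\rho-\phi(0,0)$. We may assume $\Delta\le1$. Integrating \eqref{SUB} before and after time $t$ shows that $|\phi|\le C$ on the graphs of all admissible trajectories. A polynomial of degree $O(k)$ bounded by $C^k$ on a fixed real cube is bounded by $C^k$ on any fixed compact complex set, with a larger $C$. If $\mathcal S=\R^n$, we apply this to $\phi$, using Assumption \ref{A3}. If $\mathcal S$ is a sphere, we apply it in stereographic coordinates centered at $0$, after clearing denominators.

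It follows that, for fixed $\gamma\in\T$, the function
\[
N_\gamma(t)=\phi(t,x_\gamma(t))-\phi(0,0)+\int_0^th(t',x_\gamma,u_\gamma)\,dt'
\]
is holomorphic and bounded by $C^k$ on a fixed disc $|t|\le2t_0$. On $[0,1]$, \eqref{SUB} gives $0\le N_\gamma\le\Delta$. A Taylor polynomial of degree $O(k)$ approximates $N_\gamma$ within $e^{-k}$ on $[0,t_0]$. Markov's inequality for this polynomial gives
\[
N_\gamma'(0)\le Ck^2(\Delta+e^{-k}).
\]
On the other hand, $u\mapsto(h+\D\phi)(0,0,u)$ is nonnegative on $U$ and has Hessian $I$. If $u^*$ is its minimizer on $U$, then
\[
N_\gamma'(0)\ge\tfrac12|u_\gamma(0)-u^*|^2 .
\]
Two distinct optimal pairs have distinct initial controls, which cannot both be close to $u^*$. Hence $\Delta\ge c_0k^{-2}$ for large $k$, and Proposition \ref{BASIC}(ii) gives the lower bound.

Finally, $J(\bL_k)\le\rho_k+\frac12c_0k^{-2}$ implies $k^2(\rho-J(\bL_k))\ge c_0/2$. The marginal estimate of Theorem \ref{UPPER} applies to both versions. With $\epsilon=c_0/4$, it gives $\Var(\pi)\ge c_0/(4A_\epsilon)$.
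\end{proof}

Given polynomials $P,\tilde P$ and tolerances $\delta_k\ge0$, consider the second-stage SDP
\begin{equation}\tag{$Z_k$}\label{Zk}
\min\{L(P)+L_T(\tilde P):\ \bL\text{ feasible at order }k,\ J(\bL)\le\rho_k+\delta_k\}.
\end{equation}

\begin{corollary}\label{RECOV}
Under Assumptions \ref{A1}--\ref{A3}, the following hold in both versions.
\begin{enumerate}[(i)]
\item Suppose that there are several optimal pairs and $\delta_k=o(k^{-2})$. Then no subsequence of feasible points of \eqref{Zk} converges to the moments of a single trajectory.
\item Suppose that $\delta_k\to0$ and $k^2\delta_k\to\infty$. Then every limit of solutions of \eqref{Zk} minimizes $L^\pi(P)+L_T^\pi(\tilde P)$ over all $\pi$. For $P=0$ and $\tilde P=w\cdot x$, with $w$ outside a null subset of $\R^n$, the solutions converge to the moments of one optimal pair.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) follows from Theorem \ref{MAIN}(ii). In (ii), $\rho_k+\delta_k\ge\rho$ for large $k$, so every $\bL^\pi$ is feasible for \eqref{Zk}. Proposition \ref{BASIC}(iii) then gives the first claim. For almost every $w$, the concave function $w\mapsto\min_\gamma w\cdot x_\gamma(1)$ is differentiable. The minimizing endpoint is then unique, and it determines $\gamma$.
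\end{proof}

\begin{remark}
The method of \cite[Section 6.2]{AHKM} is \eqref{Zk} with $\delta_k=0$. Part (i) contradicts the convergence claim of \cite[Proposition 6.5]{AHKM}. The same applies to \cite[Proposition 7.7]{AHKM}, whose SDP contains the same cost constraint. The argument there shows that limits are optimal measures. To identify the limit, one would also need the desired measure to be a limit of solutions of \eqref{Qk}, and this is what fails.
\end{remark}

\section{The selection principle for fully actuated problems}

We now identify the mixtures which are selected. Fix a metric for the convergence of all moments, completing truncated sequences by zeros. For $\delta\ge0$, set
\begin{align*}
\mathcal Z_k(\delta)&=\{\bL\text{ feasible at order }k:\ J(\bL)\le\rho_k+\delta k^{-2}\},\\
\Pi(\delta)&=\{\bL^\pi:\ \Var(\pi)\ge r^2-2\delta/\kappa\}.
\end{align*}

\begin{thm}\label{SELECT}
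Let $m=n$. Suppose that Assumption \ref{A1} holds for all large $M$, with a set $\T$ independent of $M$. Consider the standard version of \eqref{Qk}. Then each of the following quantities $e_{k,M}$ satisfies $\lim_{M\to\infty}\limsup_{k\to\infty}e_{k,M}=0$:
\begin{enumerate}[(i)]
\item $\bigl|k^2(\rho-\rho_k)-\kappa r^2/2\bigr|$;
\item the largest distance from a solution of \eqref{Qk} to the set $\Pi(0)$ of mixtures of maximal variance;
\item the Hausdorff distance between $\mathcal Z_k(\delta)$ and $\Pi(\delta)$, for any fixed $\delta>0$.
\end{enumerate}
\end{thm}

In this limit, single trajectories become available exactly when $\delta\ge\kappa r^2/2$. The proof rests on the following converse to Theorem \ref{UPPER}.

\begin{lemma}\label{BLOW}
In the setting of Theorem \ref{SELECT}, consider a sequence along which $k\to\infty$ and $M\to\infty$. Let $P_k,\tilde P_k$ be polynomials with bounded degrees and coefficients. Let $\rho_k'$ be the value of the relaxation with costs $h+k^{-2}P_k$ and $H+k^{-2}\tilde P_k$. Then, for every $\pi$,
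\[
\liminf\ \Bigl[k^2(\rho-\rho_k')+L^\pi(P_k)+L_T^\pi(\tilde P_k)\Bigr]\ge\frac\kappa2\Var(\pi).
\]
\end{lemma}
\begin{proof}
The bracket is nonnegative. Passing to a subsequence, we may assume that it has a finite limit $\Delta$. Choose $\phi_k$ satisfying \eqref{SUB} for the modified costs, with $\phi_k(0,0)=\rho_k'+o(k^{-2})=\rho+O(k^{-2})$.

\emph{Real bounds.} Fix $r_0\in(0,R)$ such that $F$ is invertible for $|x|\le r_0$. For such $x$,
\[
\phi_k(t,x)\le\rho+C(k^{-2}+t+|x|).
\]
To see this, integrate \eqref{SUB} from $(t,x)$, using an optimal control $u_\gamma$ if $t+|x|$ is small and remaining at $x$ otherwise. Integration along the segment from $(0,0)$ to $(t,x)$ gives a lower bound. Together they yield
\begin{equation}\label{REAL}
|\phi_k(t,x)-\phi_k(0,0)|\le C\bigl(k^{-2}+t+|x|^2/t\bigr).
\end{equation}
For each fixed $B'$, this holds for $0<t\le1$ and $|x|\le\min(r_0,B't)$, far enough along the sequence. The constant $C$ does not depend on $B'$.

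\emph{An entire limit.} Suppose that $p$ has degree at most $2k$ and $|p(t)|\le1+k^2t$ on $[0,l]$. Then $(p(t)-p(0))/(k^2t)$ is bounded by $3$ on $[k^{-2},l]$. The Green function of an interval $[\alpha,\beta]$ at $w\in\C$ is at most $2\sqrt{|w-\alpha|/(\beta-\alpha)}$. The Bernstein--Walsh inequality therefore gives
\begin{equation}\label{BW}
|p(z/k^2)|\le3(1+|z|)\exp\Bigl(4\sqrt{(1+|z|)/(l-k^{-2})}\Bigr),\qquad z\in\C.
\end{equation}
Write $(t,x)=\sum_{i=0}^ns_i(1,v_i)$, with affinely independent $v_i$ of norm at most $r_0$. By \eqref{REAL}, we can apply \eqref{BW} successively in each $s_i$, with $l=1/(n+1)$. Hence a subsequence of
\[
k^2\bigl(\phi_k(z/k^2,y/k^2)-\phi_k(0,0)\bigr)
\]
converges locally uniformly to an entire function $\hat\phi(z,y)$ of order at most $1/2$.

For $z>0$ and real $y$, \eqref{REAL} gives $|\hat\phi|\le C(1+z+|y|^2/z)$. An entire function of order less than one with quadratic growth on $\R$ is a polynomial of degree at most two, by the Phragm\'en--Lindel\"of principle. So $\hat\phi$ has degree at most two in $y$. On each ray $y=zv$ with $|v|\le r_0$, we can use \eqref{BW} with $l=1$. Taking second differences in $v$ shows that the entries of $\nabla_y^2\hat\phi$ satisfy the growth condition of Definition \ref{KAPPA}.

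\emph{The Riccati inequality.} Replace $\hat\phi(z,y)$ by $\hat\phi(z,zf_0(0)+F(0)y)$. The limit of \eqref{SUB} is
\[
\partial_z\hat\phi+\nabla_y\hat\phi\cdot u+h(0,0,u)\ge0\qquad(z\ge0,\ y,u\in\R^n).
\]
Minimize over $u$ and keep the terms quadratic in $y$. The matrix $A(z)=-\nabla_y^2\hat\phi$ then satisfies $A'+A^2\preceq0$. So $e^\top Ae\in\mathcal A$ for every unit vector $e$.

The function $N(z,u)=\hat\phi(z,zu)+zh(0,0,u)$ is nonnegative, by integration of the limit inequality. It is quadratic in $u$, with Hessian $G(z)=zI-z^2A(z)$. Each $e^\top G(z)e$ is nondecreasing and has supremum at least $\kappa$. Given $\epsilon\in(0,\kappa)$, compactness of the unit sphere provides $z$ with $G(z)\succeq(\kappa-\epsilon)I$. For this $z$ and some $u^*$,
\[
N(z,u)\ge\tfrac12(\kappa-\epsilon)|u-u^*|^2 .
\]

Up to $o(1)$, the bracket in the statement is $k^2$ times the total slack in \eqref{SUB} along $\gamma$, averaged with respect to $\pi$. Keeping only the slack on $[0,z/k^2]$ and passing to the limit, we obtain
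\[
\Delta\ge\int_\T N(z,u_\gamma(0))\,d\pi\ge\tfrac12(\kappa-\epsilon)\Var(\pi).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{SELECT}]
For fixed $M$, Theorem \ref{UPPER} gives $\limsup_kk^2(\rho-\rho_k)\le\kappa r^2/2$. Lemma \ref{BLOW}, with $P_k=\tilde P_k=0$ and $\Var(\pi)=r^2$, gives the reverse bound as $M\to\infty$. This proves (i).

By (i) and Theorem \ref{UPPER}, every limit $\pi$ of points of $\mathcal Z_k(\delta)$, for fixed $M$, satisfies $\Var(\pi)\ge r^2-2\delta/\kappa-\epsilon_M$, where $\epsilon_M\to0$. The variance is continuous on the compact set of all $\pi$. This proves (ii) and one half of (iii).

For the other half, by concavity of the variance and compactness, it suffices to approximate a fixed $\pi$ with $\Var(\pi)>r^2-2\delta/\kappa$. Let $\mathbf m(\bL)$ be a fixed finite list of moments. Consider the convex set
\[
\mathcal C=\{(e,\mathbf m(\bL)):\ \bL\text{ feasible},\ e\ge k^2(J(\bL)-\rho)\}.
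\]
We claim that its distance to $(-\frac\kappa2\Var(\pi),\mathbf m(\bL^\pi))$ tends to zero when $k,M\to\infty$. Otherwise, along a sequence, there are $\epsilon>0$ and unit vectors $(\alpha,\beta)$ with $\alpha\ge0$ such that
\[
\alpha\bigl(e+\tfrac\kappa2\Var(\pi)\bigr)+\beta\cdot\bigl(\mathbf m-\mathbf m(\bL^\pi)\bigr)\ge\epsilon\qquad\text{for all }(e,\mathbf m)\in\mathcal C.
\]
As $(0,\mathbf m(\bL^\pi))\in\mathcal C$, the numbers $\alpha$ are bounded away from zero. Dividing by $\alpha$, we contradict Lemma \ref{BLOW} for the perturbation $\beta\cdot\mathbf m/\alpha$. This proves the claim. By (i), the feasible pairs which it provides belong to $\mathcal Z_k(\delta)$ when $M$ and then $k$ are large.
\end{proof}

\section{Examples}

\subsection{Integrator with orthogonal symmetry}

Take $\dot x=u$ in $\R^n$, $\ell=0$, $H=\frac14|x|^4-|x|^2$ and $R,M>1$. The problem is $O(n)$-invariant. Its optimal controls are the constants of norm one, so $\rho=-1/4$ and $r=1$. All the results above apply. For $n=1$, let $w$ be the weight of the trajectory $x=t$ in a mixture. The variance is $4w(1-w)$, and $\Pi(\delta)$ is described by
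\[
|2w-1|\le\sqrt{2\delta/\kappa}.
\]
In the limit of Theorem \ref{SELECT}, every solution of the relaxation thus tends to the symmetric mixture, although no symmetry is imposed.

Now take $n=1$ and $H=x^2(x^2-1)^2-\frac12x^2$. The optimal controls are $-1$, $0$ and $1$. The only symmetric optimal trajectory, $x=0$, receives vanishing weight in the same limit.

\subsection{Energy-optimal transfer of a qubit}

On the Bloch sphere, consider
\[
\dot x=\varepsilon(-x_2,x_1,0)+u\,(0,-x_3,x_2),\qquad x(0)=(0,0,1),
\]
with cost $\frac12\int_0^1u^2+\beta x_3(1)$ and $\beta>1$. Let $X$ be a ball of radius $R>2$ centered at $x(0)$, and let $M>4$. The problem is invariant under $(x_1,x_2,u)\mapsto-(x_1,x_2,u)$.

For $\varepsilon=0$, the cost is $\frac12\int u^2+\beta\cos\int u$. Its minimizers are the constants $\pm\vartheta$, where $\vartheta$ is the first positive root of $\vartheta=\beta\sin\vartheta$. They are nondegenerate, since $\beta\cos\vartheta=\vartheta\cot\vartheta<1$. By compactness and the implicit function theorem, Assumptions \ref{A1} and \ref{A2}(b) persist for small $\varepsilon$, with exactly two optimal pairs. For $\varepsilon\ne0$, the Lie ideal generated by the control field is $\mathfrak{so}(3)$, which gives Assumption \ref{A3}.

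So for small nonzero detuning $\varepsilon$, the error has order exactly $k^{-2}$. Recovery fails with $\delta_k=0$ and succeeds with $\delta_k=1/k$.

\section{Conclusion}

For the regular problems considered here, the moment-SOS hierarchy favors mixtures over single trajectories at order $k^{-2}$. This effect determines the convergence rate when the optimal trajectory is not unique, and the tolerance needed to recover a trajectory. Under full actuation and for a large control bound, it also determines the selected mixtures.

Our results do not cover terminal constraints, active constraints or free final time. In particular, they do not cover the time-optimal examples of \cite{AHKM}. We have not found a closed form for $\kappa$, nor the exact selection rule for a fixed control bound or for underactuated systems.

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{CALIB}}

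We build a classical field of extremals near the optimal trajectories, then glue its action to strict subsolutions. Smooth subsolutions are obtained in a related way in \cite{Bernard}.

\emph{Step 1: a Lagrangian.} Near the optimal trajectories, write any velocity as $w=f(x,\hat u)+\hat\nu$, with $\hat u=F(x)^+(w-f_0(x))$. In case (a) we have $\hat\nu=0$, and we set $\mathcal L(t,x,w)=h(t,x,\hat u)$.

In case (b), we first check that $(t,\gamma)\mapsto(t,x_\gamma(t),u_\gamma(t))$ is an embedding of $[0,1]\times\T$. It is injective, and it is an immersion at $t=0$ by hypothesis. A tangent vector to $\T$ with $\delta x(1)=0$ has $\delta p(1)=0$, hence is zero. Suppose that a tangent vector has $\delta x(t_1)=0$ with $0<t_1<1$. Cut it off by zero after $t_1$. By the linearized extremal equations, the Hessian of the cost on this variation is $-[\delta p\cdot\delta x]_0^{t_1}=0$. The variation therefore lies in the kernel, so it is tangent to $\T$. As it vanishes at time $1$, it is zero. Thus $\delta u(0)=0$, and the original vector is zero.

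So there is $\bar p\in C_c^\infty$ with $\bar p(t,x_\gamma(t),u_\gamma(t))=p_\gamma(t)$. With a cutoff $\chi$ equal to $1$ near $0$, define the augmented Lagrangian
\[
\mathcal L(t,x,w)=h(t,x,\hat u)-\chi(\hat\nu/\epsilon)\,\bar p(t,x,\hat u)\cdot\hat\nu+\Lambda|\hat\nu|^2 .
\]
Its Hessian in $\hat u$ is $I+O(\epsilon)$. For $\epsilon$ small and then $\Lambda$ large, it is uniformly convex in $w$.

In both cases $\mathcal L(t,x,f(x,u))=h(t,x,u)$. Along $\gamma\in\T$, we have $\partial_w\mathcal L=-p_\gamma$ and $\partial_x\mathcal L=-\dot p_\gamma$. So $x_\gamma$ is a critical point of
\[
I(x)=\int_0^1\mathcal L(t,x,\dot x)\,dt+H(x(1)),\qquad x(0)=0.
\]
Let $Q_\gamma$ be the second variation, a quadratic form on $H^1$. In case (a), $Q_\gamma\ge0$ by optimality.

In case (b), tangent vectors to $\T$ lie in the kernel of $Q_\gamma$, and $Q_\gamma=Q_\gamma^0+2\Lambda\|\delta\hat\nu\|_{L^2}^2$ with $Q_\gamma^0$ bounded and independent of $\Lambda$. On linearized trajectories, where $\delta\hat\nu=0$, it is the Hessian of the cost. That Hessian is the identity plus a compact operator, so it is coercive modulo the tangent space, uniformly on $\T$. Every variation is within $C\|\delta\hat\nu\|_{L^2}$ of a linearized trajectory. Hence, for large $\Lambda$, the form $Q_\gamma$ is nonnegative and its kernel is the tangent space.

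\emph{Step 2: a field of extremals.} Let $x(t;w)$ solve the Euler--Lagrange equation with $x(0)=0$ and $\dot x(0)=w$. The map $(t,w)\mapsto(t,x(t;w)/t)$ extends smoothly to a neighborhood of the compact set
\[
Z=\bigl(\{0\}\times\{|w|\le2B\}\bigr)\cup\bigl([0,1]\times\{\dot x_\gamma(0):\gamma\in\T\}\bigr),
\]
and it is the identity at $t=0$. It is injective on $Z$, since optimal trajectories do not meet.

It is also a local diffeomorphism on $Z$. Indeed, take a Jacobi field vanishing at $0$ and at $t_1\in(0,1]$, and cut it off by zero after $t_1$. It annihilates $Q_\gamma\ge0$, so it lies in the kernel. It is then a smooth Jacobi field satisfying the natural boundary condition at time $1$. As it vanishes there, it is zero.

The map is therefore a diffeomorphism near $Z$. On its image, define
\[
\Phi^0(t,x(t;w))=\rho-\int_0^t\mathcal L\bigl(t',x(t';w),\dot x(t';w)\bigr)\,dt' .
\]
Then $\Phi^0=\rho+t\psi^0(t,x/t)$, with $\psi^0$ smooth and $\psi^0(0,v)=-\mathcal L(0,0,v)$. This gives (iii). The quantity $h+\D\Phi^0$ is the Weierstrass excess of $\mathcal L$. It is nonnegative for all $u$, and vanishes only if $f(x,u)$ is the velocity of the field.

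Near the optimal endpoints, $H-\Phi^0(1,\cdot)=I(x(\cdot;w))-\rho$ is nonnegative and vanishes only at those endpoints. In case (a), this holds because the extremals are admissible. In case (b), the Hessian in $w$ is positive definite transversally to the manifold $\{\dot x_\gamma(0)\}$, by Step 1.

\emph{Step 3: gluing.} The set $\mathcal K=\{0\le t\le1,\ |x|\le\min(2Bt,R)\}$ is forward invariant for admissible trajectories. Let $\Sigma$ be the union of the optimal graphs, let $d$ be the distance to $\Sigma$, and let $V$ be the value function, possibly infinite. Step 2 applies on $\mathcal K\cap\{d\le d_0\}$ for some $d_0>0$.

We claim that $V>\Phi^0$ on $\mathcal K\cap\{0<d\le d_1\}$ for some $d_1\in(0,d_0)$. Otherwise there are points outside $\Sigma$, converging to a point of $\Sigma$, at which $V\le\Phi^0$. A subsequence of optimal trajectories from these points converges uniformly. By lower semicontinuity, the limit completes an optimal trajectory of \eqref{OCP}, so its graph lies in $\Sigma$. The trajectories thus eventually stay in $\{d\le d_0\}$. Integrating the excess and using $V\le\Phi^0$, we see that they follow the field and end at an optimal endpoint. Their graphs then lie in $\Sigma$, a contradiction.

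By the duality theorem of \cite{Vinter}, $V$ is the pointwise supremum of the smooth functions $\Theta$ which satisfy \eqref{SUB} strictly. This includes points where $V=\infty$, by the minimax theorem on measures of mass at most one. By compactness, there are finitely many such $\Theta_i$ and $\epsilon>0$ with
\[
\max_i\Theta_i>\Phi^0+3\epsilon\ \text{ on }\mathcal K\cap\{d_1/2\le d\le d_1\},\qquad \Theta_i(1,\cdot)<H-3\epsilon\ \text{ on }X.
\]
The second inequality implies $\Theta_i(0,0)<\rho-3\epsilon$.

Let $\max_\epsilon$ be the regularized maximum \cite[Lemma I.5.18]{Dem}, obtained by convolution in each argument with an even smooth probability density supported in $[-\epsilon,\epsilon]$. Its partial derivatives are nonnegative and sum to one. It exceeds the maximum by at most $\epsilon$, ignores any argument lying $2\epsilon$ below another, and is the identity for one argument. Set
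\[
\Phi=\max\nolimits_\epsilon(\Phi^0,\Theta_1,\Theta_2,\dots)\ \text{ for }d<d_1,\qquad \Phi=\max\nolimits_\epsilon(\Theta_1,\Theta_2,\dots)\ \text{ for }d>d_1/2 .
\]
The two definitions agree on the overlap, and $\Phi=\Phi^0$ near the origin. The function $h+\D\Phi$ is a convex combination of nonnegative terms. At $t=1$, either $\Phi=\Phi^0\le H$, or $\Phi\le\max_i\Theta_i+3\epsilon<H$.

All inequalities involving the $\Theta_i$ are strict, and those for $\Phi^0$ hold on an open set in the coordinates $(t,x/t)$. So the construction extends to a neighborhood in these coordinates. Cutting off $\psi$ outside a smaller neighborhood completes the proof.\qed

\subsection{Proof of Lemma \ref{PROF}}

\emph{An explicit family.} For odd $N$, define $D(\sin^2\vartheta)=\sin(N\vartheta)/(N\sin\vartheta)$. This polynomial has degree $(N-1)/2$, and all its roots lie in $(0,1)$. On $[0,1]$, we have $|D|\le\min(1,1/(N\sqrt t))$, and $|D'|\le N^2/2$ by Markov's inequality. For $A\ge1$ and $\tau=A/N^2$, put
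\[
p=t+\tau,\qquad E=\bigl(D(t)/D(-\tau)\bigr)^{20},\qquad e=E^2,\qquad a_\tau=(1-e)/p .
\]
Then $a_\tau$ is a polynomial of degree less than $20N$. As $N\to\infty$, $D(-\tau)\to\sinh\sqrt A/\sqrt A$. So, given $\epsilon\in(0,1/2)$, for $A$ large and then $N$ large,
\begin{equation}\label{SMALL}
|E|+p|E'|\le\epsilon(1+N^2t)^{-8}\qquad\text{on }[0,1].
\end{equation}

\emph{Proof of (ii).} Write $a=a_\tau$, $d=e+|pe'|$ and $W=-p^2a'=1-e+pe'$. Then $W'=pe''$. We show that $-a'>0$ on $\R$, and bound the ratio $\varrho=a^2/(-a')=(1-e)^2/W$.

Where $d\le1/2$, we have $W\ge1-d$ and $\varrho\le1+2d$. By \eqref{SMALL}, this includes $[0,1]$. For $t\ge1$, we have $e''\ge0$, so $W\ge1/2$ and $\varrho\le2+2e^2$.

For $t\le0$, regard $e=\prod(1-p/p_i)$ as a function of $p\le\tau$. Its roots exceed $\tau$ and are multiple. Each $(-1)^je^{(j)}$ is nonnegative and nonincreasing there. With $\Lambda=\sum1/p_i$, we have
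\[
e'(0)=-\Lambda,\qquad e''(0)\ge\Lambda^2/2,\qquad |e'''(0)|\le\Lambda^3,
\]
and $\Lambda\ge1/(2\tau)$ by convexity. We use the formulas
\[
a=-\int_0^1e'(lp)\,dl,\qquad -a'=\int_0^1l\,e''(lp)\,dl .
\]
For $p\le0$, they give $\varrho\le4e'^2/\Lambda^2\le16\tau^2e'^2$. For $0\le p\le1/(4\Lambda)$, they give $a\le\Lambda$ and $-a'\ge\Lambda^2/8$, so $\varrho\le8$. For $1/(4\Lambda)\le p\le\tau$, monotonicity gives $W\ge1/128$, so $\varrho\le128$.

In all cases $\varrho\le1+256d+2e^2+16\tau^2e'^2\le1+q$, where
\[
q=512E^2+256(pE')^2+2e^2+16(\tau e')^2 .
\]
This is the required matrix inequality. By \eqref{SMALL}, $\int_0^1q\le C\epsilon^2N^{-2}$. Take for $N$ the largest odd integer below $ck/40$, and then take $\epsilon$ small. Finally, $e/p=O(k^{-8+3/2})$ on $[k^{-3/2},1]$. This proves (ii).

\emph{Finiteness of $\kappa$.} Let $\bar a=\frac12(a_\tau+a_{2\tau})$. If the polynomials $e$ are replaced by zero, then
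\[
-\bar a'-\bar a^2=\tfrac14\Bigl(\frac1{t+\tau}-\frac1{t+2\tau}\Bigr)^2\ge\frac{\tau^2}{16p^4}.
\]
By \eqref{SMALL}, restoring them changes this by $O(\epsilon^2\tau^2/p^4)$. So for a fixed large $A$ and all large $N$,
\begin{equation}\label{STRICT}
-\bar a'-\bar a^2\ge cN^{-4}(t+N^{-2})^{-4},\qquad t-t^2\bar a\le CN^{-2}\qquad\text{on }[0,1].
\end{equation}
Since $D(z/N^2)\to\sin\sqrt z/\sqrt z$, the functions $N^{-2}\bar a(z/N^2)$ converge to an entire function $a_\infty$ with $\log|a_\infty|\le(40+o(1))\sqrt{|z|}$. Then $a_\infty(z/100)/100$ belongs to $\mathcal A$, and \eqref{STRICT} shows that $\kappa<\infty$.

\emph{Proof of (i) and of $\kappa\ge1$.} Take $a\in\mathcal A$ such that $g=z-z^2a$ has supremum $\kappa_a<\kappa'$. The function $Y(w)=g'(w^2)$ is even, entire of exponential type at most $4$, and nonnegative on $\R$. It satisfies $Y(0)=1$ and $\int_\R|w|Y(w)\,dw=\kappa_a$. We use the classical periodization
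\[
y_N(\sin^2\vartheta)=\sum_{j\in\mathbb Z}Y\bigl(N(\vartheta+j\pi)\bigr).
\]
By the Paley--Wiener theorem, $y_N$ is a polynomial of degree at most $2N$. It is nonnegative on $[0,1]$, with $y_N(0)\ge1$ and
\[
\int_0^1y_N=\frac12\int_\R Y(N\vartheta)|\sin2\vartheta|\,d\vartheta\le\kappa_aN^{-2}.
\]
Gauss--Radau quadrature gives $\int_0^1y_N\ge y_N(0)/(N+1)^2$. Hence $\kappa_a\ge1$, and so $\kappa\ge1$.

By the Plancherel--P\'olya theorem \cite{Boas}, $Y$ is integrable on horizontal strips. The terms with $j\ne0$ therefore disappear in the limit, and $y_N(z/N^2)\to g'(z)$ locally uniformly in $\C$. Put
\[
g_N(t)=\frac1{y_N(0)}\int_0^ty_N,\qquad b=\frac{t-g_N}{t^2}.
\]
Then $b$ is a polynomial of degree less than $2N$, we have $0\le g_N\le\kappa_aN^{-2}$ on $[0,1]$, and $N^{-2}b(z/N^2)\to a(z)$ locally uniformly.

Fix $T\ge1$. On $[0,T/N^2]$, this convergence gives $-b'-b^2\ge-o(N^4)$. For $t=\sin^2\vartheta\ge T/N^2$ with $\vartheta\le\pi/2$, Equation \eqref{RIC} gives $y_N(t)\ge g'(N^2\vartheta^2)\ge g(T)^2(N\vartheta)^{-4}$. Using \eqref{RIC} again,
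\[
-t^4(b'+b^2)\ge N^{-4}\bigl(g(T)^2-\kappa_a^2-Ct-o(1)\bigr).
\]
Now $g(T)\to\kappa_a$ as $T\to\infty$, and $Ct\le\epsilon+C_\epsilon t^4$. So for every $\epsilon>0$ there is $C_\epsilon$ such that, for large $N$,
\[
-b'-b^2\ge-\epsilon N^{-4}(t+N^{-2})^{-4}-C_\epsilon N^{-4}\qquad\text{on }[0,1].
\]

Build $\bar a$ with an odd parameter close to $N/20$, and set $\hat a=(1-\eta)b+\eta\bar a$ for a small $\eta>0$. The expression $-a'-a^2$ is concave in $a$. For $\epsilon$ small compared with $\eta$, \eqref{STRICT} gives
\[
-\hat a'-\hat a^2\ge-\mu,\qquad\mu:=C_\epsilon N^{-4}.
\]
Since $\hat a'\le\mu$ and $\hat a(1)\ge1-O(N^{-2})$, we have $\hat a\ge3/4$ on $[0,1]$. Thus $a_N=\hat a-\mu$ satisfies
\[
-a_N'-a_N^2\ge-\mu+\tfrac32\mu-\mu^2\ge0,\qquad t-t^2a_N\le(\kappa_a+C\eta+o(1))N^{-2}.
\]
Taking $N=\lfloor\sigma k\rfloor$, with $\sigma$ close to $1$ and $\eta$ small, proves (i). Finally, the Riccati inequality and $a_N>0$ give $0\le ta_N\le1$. Markov's inequality then yields $|a_N|\le Ck^2$ on $[0,1]$.\qed

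\end{document}
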